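# Self-Guided Beckmann Maps Take a Fractional Derivative of the Classifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Scalable Beckmann Map is guided by the difference between its own conditional and null endpoint predictions, in imitation of classifier-free guidance (CFG) at scale $\omega$. We ask how much guidance this rule delivers. We show that it differentiates the classifier $\kappa=1-1/\omega$ times. On any compact data manifold of codimension at least two, we compute the output law for fine-scale conditions. It is given by an explicit operator of order $\kappa$, which is a multiple of the fractional Laplacian for uniform data on a sphere. The exponent is a sharp threshold. A condition that is small in a Hölder norm above $\kappa$ changes the output little. A condition that is arbitrarily small in a Hölder norm below $\kappa$ can change it by order one, or leave no continuous guided map. For Gaussian data we find the gain at every frequency. On Hermite degree $j$ it is within 5% of $\Gamma(1-\kappa/2)(2j)^{\kappa/2}$, whereas CFG has gain $\omega$ at every degree. For strongly log-concave data the displacement of a sample obeys a sharp ceiling, with constant $1+\pi/2$, however large $\omega$ is.

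## 1 Introduction

A Beckmann map sends noise to the endpoint of a time-independent flow and can be learned directly from data [2]. It outputs no velocity or score, so CFG [3] does not apply to it as it stands. Unneberg et al. [1] write CFG in implicit form and replace the two denoisers in the correction by the map's guided and null predictions. We call the result *self-guidance*.

The effect of this substitution on the samples has remained unknown. In [1] the error in the field is expressed through the unknown map, local existence is proved for $\omega$ near one, and a two-atom example shows that mass can move between modes. None of these results says whether a map guided at strength five resembles CFG at scale five, or CFG at any scale.

We show that it resembles CFG at no scale, because the amount of guidance depends on the length scale of the condition. A feature of size $\ell$ is amplified by a factor of order $\ell^{-\kappa}$, where $\kappa=1-1/\omega$. The parameter that sets the gain of CFG therefore sets the order of a derivative.

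Our contributions are:

1. **The output law.** For oscillating conditions on a general data manifold, we identify the limiting law of the self-guided map through an explicit operator of order $\kappa$ (Theorems 2 and 3).
2. **A sharp regularity threshold.** The map is stable under conditions with more than $\kappa$ derivatives and unstable under conditions with fewer (Theorems 1 and 3).
3. **The full spectrum and a ceiling.** We diagonalize the response for Gaussian data and prove a sharp, dimension-free bound on guidance for strongly log-concave data (Theorems 4 and 5).

### 1.1 Related work

**Beckmann maps.** Unguided transport is proved in [2], and the guided equation is due to [1]. Our kernel estimates extend the terminal estimates of [1], and we borrow their use of distance to the data as a clock. Equilibrium Flow Maps [10] guide the autonomous field itself, so the guidance term does not involve the endpoint.

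**Laws of guided samplers.** CFG has been solved or analyzed for Gaussians and mixtures [4, 5], and its law has a general path-integral formula [6]. Zhang [7] finds a guidance-dependent exponent in the terminal layer of CFG, in directions that collapse within a class. Gaussian closed forms are also known for reward guidance through a flow map [8, 9]. In these works the drift is known before the guided flow is solved. Here it depends on the guided endpoint, and this feedback produces the derivative.

**Fractional operators and contraction.** As in the extension problem of Caffarelli and Silvestre [11], our fractional operator appears as the coefficient of a noninteger power of the distance to a boundary. Theorem 5 uses the contraction argument of Kim and Milman [12].

## 2 Self-guided Beckmann maps

Let $\mu_0=\mathcal N(0,I_d)$ have density $\rho_0$. Let $M\subset\mathbb R^d$ be a compact smooth manifold without boundary, of dimension $k\ge1$ and codimension $q\ge2$. The null law $\mu$ has a smooth positive density on $M$. The conditional law is
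$$\mu^c\propto(1+g)\,\mu ,$$
with $g$ continuous and $\|g\|_\infty\le\frac12$. By Bayes' rule, $1+g$ is proportional to the classifier. Fix $\omega\in(1,\infty)$ and put $\kappa=1-\omega^{-1}$.

The autonomous null denoiser of [1] is $\bar z(x)=\langle z\rangle_x$, where $\langle\cdot\rangle_x$ denotes expectation under
$$\pi_x(dz)\propto K(x,z)\,\mu(dz),\qquad K(x,z)=\int_0^1a^{-d-1}\rho_0\Big(z+\frac{x-z}{a}\Big)\,da .$$
The null field and the conditional–null denoiser difference are
$$V(x)=\bar z(x)-x,\qquad F(x)=\frac{\langle(z-\bar z)\,g\rangle_x}{1+\langle g\rangle_x}.$$
Let $\mathcal B$ be the set of points off $M$ whose $V$-trajectory converges to $M$, and let $T_\emptyset$ be the endpoint map. By [2, Proposition 1], $\mu_0(\mathcal B)=1$ and $(T_\emptyset)_\#\mu_0=\mu$.

CFG with exact denoisers follows $V+\omega F$. The guided current of [1] is a positive multiple of $V+F+\kappa(T-T_\emptyset)$. Since $T$ is constant along its own flow, a trajectory ending at $z$ solves
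$$\dot X=V(X)+F(X)+\kappa\big(z-T_\emptyset(X)\big).\tag{1}$$

Along the null trajectory $X_\tau$ from $x\in\mathcal B$, define
$$\varrho(x)=\lim_{\tau\to\infty}e^\tau\operatorname{dist}(X_\tau,M),\qquad U_R=\{x\in\mathcal B:\varrho(x)<R\}.$$
The limit exists and is positive by Lemma 7. The sets $U_R$ increase to $\mathcal B$, so they contain as much source mass as we wish. We fix an arbitrary $R<\infty$.

**Definition.** A *characteristic with label* $z\in M$ is a solution $X:[0,\infty)\to U_R$ of (1) with $X\to z$ and $|X-z|=O(\operatorname{dist}(X,M))$. A *guided map* is a map $T:U_R\to M$ such that every $x$ starts a characteristic with label $T(x)$ along which $T$ is constant.

The rate of approach holds for every Lipschitz map that fixes $M$, including the local maps of [1]. A locally Lipschitz guided map satisfies the guided conservation equation of [1] almost everywhere.

## 3 The law of a self-guided map

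### 3.1 From endpoint disagreement to a fractional integral

We first describe the mechanism informally. Put $\delta=z-T_\emptyset(X)$. Since $DT_\emptyset V=0$, equation (1) gives
$$\dot\delta=-DT_\emptyset\,(F+\kappa\delta).$$
Near $M$, the distance $r$ to the data decays like $e^{-\tau}$, and $DT_\emptyset$ is nearly the identity on tangent vectors. Hence $r\,d\delta/dr\approx\kappa\delta+F$. The solution with $\delta=O(r)$ is
$$\delta(r)\approx r^\kappa\int_0^r t^{-1-\kappa}F(t)\,dt .$$
The denoiser detects a feature of size $\ell$ at distance about $\ell$ from the data. The feedback then multiplies its effect by $(r/\ell)^\kappa$. CFG multiplies every contribution by the same number $\omega$.

### 3.2 Stability with $\kappa$ derivatives

Define
$$\mathfrak m_g(r)=\inf_{g=g_0+g_1}\big(\|g_0\|_\infty+r\|g_1\|_{C^1}\big),\qquad \|g\|_\kappa=\int_0^1\frac{\mathfrak m_g(r)}{r^{1+\kappa}}\,dr .$$
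This is the Besov norm $B^\kappa_{\infty,1}$. It dominates $\|g\|_\infty$, and mollification gives $\|g\|_\kappa\le C_\gamma\|g\|_{C^\gamma}$ for every $\gamma>\kappa$.

**Theorem 1 (Stability).** *There are $c,C>0$, depending only on $M,\mu,\omega,R$, with the following property. If $\|g\|_\kappa\le c$, there is exactly one guided map $T$. It is locally Lipschitz, and for every Borel set $E\subset M$,*
$$\big|\mu_0(U_R\cap T^{-1}E)-\mu_0(U_R\cap T_\emptyset^{-1}E)\big|\le C\|g\|_\kappa\;\mu_0(U_R\cap T_\emptyset^{-1}E).$$

The proof is in Appendix A.3.

### 3.3 The response to a fine-scale condition

Two objects built from the null flow determine the response. Fix $x\in\mathcal B$ and put $y=T_\emptyset(x)$. Let $\eta$ be the limiting unit normal from $M$ to the trajectory $X_\tau$.

The first is a linear map $A_x$ of $T_yM$, defined along the trajectory by
$$\frac{d}{d\tau}A_{X_\tau}=-\kappa\,DT_\emptyset(X_\tau)\,A_{X_\tau},\qquad \varrho(X_\tau)^{-\kappa}A_{X_\tau}\to I .$$
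The second is the centered random vector $B_x=\mathbb Eb-b$, where $b\in T_yM$ has density proportional to
$$\int_0^\infty t^{d-1}\rho_0\big(y+t(\eta+b)\big)\,dt .\tag{2}$$
It describes the shape of the posterior just before arrival.

To express that a condition lives at scale $\ell$, let $\|g\|_{-1}$ be the least constant such that $|\int gu\,d\mu|\le\|g\|_{-1}\int(|u|+|\nabla u|)\,d\mu$ for all $u\in C^1(M)$.

**Theorem 2 (Displacement).** *Let $\epsilon_n,\ell_n\to0$, and let $g_n\in C^1(M)$ satisfy $\|g_n\|_\infty=O(\epsilon_n)$ and $\|g_n\|_{-1}=O(\epsilon_n\ell_n)$. Let $x_n\to x\in U_R$, where $x_n$ starts a characteristic for $g_n$ with label $z_n$. Suppose that $g_n(z_n')/\epsilon_n\to g_*(v)$ whenever $z_n'\in M$ and $(z_n'-z_n)/\ell_n\to v$. Then*
$$\frac{z_n-T_\emptyset(x_n)}{\epsilon_n\,\ell_n^{\,1-\kappa}}\longrightarrow A_x\int_0^\infty s^{-\kappa}\,\mathbb E\big[B_x\,g_*(sB_x)\big]\,ds .\tag{3}$$
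*Under CFG, the endpoint differs from $T_\emptyset$ by $O(\epsilon_n\ell_n\log(1/\ell_n))$, uniformly on $U_R$.*

The proof is in Appendix A.4. Self-guidance moves samples by a full wavelength once $\epsilon_n$ is of order $\ell_n^\kappa$. At that amplitude we can compute the law exactly in the limit.

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Take a smooth phase $\phi:M\to\mathbb T$ whose critical set has measure zero, and a smooth $\chi\not\equiv0$ supported away from that set. Take a smooth real profile $f=\sum_{j\ne0}\hat f_je^{ij\vartheta}\not\equiv0$. Set
$$g_n=\alpha\,n^{-\kappa}\,\chi\,f(n\phi).$$
For every $\alpha\in\mathbb R$ and $\gamma<\kappa$, we have $\|g_n\|_{C^\gamma}\to0$.

For $\zeta\in T_yM$, define the symbol and its associated operator by
$$a_x(\zeta)=\Gamma(1-\kappa)\,\mathbb E\Big[\frac{\zeta\cdot A_xB_x}{\zeta\cdot B_x}\,(-i\,\zeta\cdot B_x)^\kappa\Big],\qquad \mathcal D_xf(\vartheta)=\chi(y)\sum_{j\neq 0}a_x\big(j\nabla\phi(y)\big)\hat f_je^{ij\vartheta}.$$
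We use the principal power and set $a_x(0)=0$. The symbol is homogeneous of degree $\kappa$.

**Theorem 3 (Output law and folding).**

1. *For small $|\alpha|$ and large $n$, there is a unique guided map $T_n$ for $g_n$. For every continuous $\psi$ on $M\times\mathbb T$,*
$$\int_{U_R}\psi\big(T_n,\,n\phi(T_n)\big)\,d\mu_0\longrightarrow\int_{U_R}\int_{\mathbb T}\psi\big(T_\emptyset(x),\vartheta\big)\big(1+\alpha\,\mathcal D_xf(\vartheta)\big)\frac{d\vartheta}{2\pi}\,\mu_0(dx).\tag{4}$$
2. *For the null map, and for CFG at any fixed scale, (4) holds for every $\alpha$ with $\mathcal D_x$ replaced by zero.*
3. *If $1+\alpha\mathcal D_xf(\vartheta)<0$ for some $x\in U_R$ and some $\vartheta$, then no continuous guided map exists for large $n$. This is the case whenever $|\alpha|$ is large enough.*

The proof is in Appendix A.5. Formula (4) is exact in $\alpha$, with no linearization. Theorem 1 and part 3 together show that $1-1/\omega$ is the critical Hölder exponent on every such manifold.

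**Example: spheres and circles.** Suppose $M$ lies in a sphere centered at the origin. Then $y\perp T_yM$, so the density (2) is radial, and
$$a_x(\zeta)=c_x\,\frac{\zeta\cdot A_x\zeta}{|\zeta|^2}\,|\zeta|^\kappa,\qquad c_x=\Gamma(1-\kappa)\cos\frac{\pi\kappa}2\;\mathbb E|(B_x)_1|^\kappa>0 .$$
The matrix $A_x$ is a positive scalar if $k=1$. By symmetry, the same holds if $\mu$ is uniform on a round sphere centered at the origin. In these cases $a_x$ is a positive multiple of the symbol of $(-\Delta)^{\kappa/2}$.

For instance, let $\mu$ be uniform on the unit circle in $\mathbb R^d$, $d\ge3$, with angle $\phi$. The conditional density $1+\alpha n^{-\kappa}\cos n\phi$ tends uniformly to one, and CFG produces no modulation in the limit. For noise drawn from $U_R$, the phase $\vartheta=n\phi$ of the self-guided sample has limiting density proportional to $1+c'\alpha\cos\vartheta$, with $c'>0$. The guided output therefore stays a fixed total variation distance from the null output, although the condition vanishes.

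## 4 All frequencies for Gaussian data

We now use a flat model that can be solved globally. Place the data on $\mathbb R^k\times\{0\}\subset\mathbb R^{k+q}$. Take the source to be $\mathcal N(0,I_k)$ in the first factor and uniform on the sphere of radius $\sqrt q$ in the second, where a Gaussian source concentrates in high codimension.

The normal distance of the interpolant then determines its time $s$. The autonomous denoisers become the usual posterior means $m_s$ and $m_s^c$ on $\mathbb R^k$, and (1) becomes
$$(1-s)\frac{du}{ds}=m_s^c(u)-u+\kappa\big(z-T_\emptyset(u,s)\big),\qquad 0\le s<1 .$$
Characteristics are solutions with $|z-T_\emptyset(u(s),s)|=O(1-s)$. Guided maps are defined as before, on all of $\mathbb R^k\times[0,1)$. We write $T=T(\cdot,0)$ and $T_\emptyset=T_\emptyset(\cdot,0)$ for the samplers.

**Theorem 4 (Spectrum of self-guidance).** *Let $\mu=\mathcal N(0,I_k)$ and $\mu^c\propto e^{\epsilon h}\mu$. Let $h,\psi\in C^2$ have bounded first and second derivatives, and let $h_j,\psi_j$ be their Hermite components of degree $j$. For small $|\epsilon|$ there is a unique guided map, and*
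$$\mathbb E\,\psi(T(u_0))=\int\psi\,d\mu+\epsilon\sum_{j\ge1}G_j\,\langle\psi_j,h_j\rangle_{L^2(\mu)}+O(\epsilon^2),\qquad u_0\sim\mathcal N(0,I_k).$$
*The gains satisfy*
$$G_j=j\int_0^1\Big(\frac{1+\lambda}{1-\lambda}\Big)^{\kappa/2}\lambda^{j-1}\,d\lambda,\qquad 1\le\frac{G_j}{\Gamma(1-\kappa/2)\,(2j)^{\kappa/2}}\le1+\frac1{24j^2}.$$
*For CFG the same expansion holds with $G_j=\omega$ for every $j$.*

The Ornstein–Uhlenbeck operator $-\Delta+u\cdot\nabla$ has eigenvalue $j$ on degree $j$. The response is thus, within 5% at every degree, a multiple of its power $\kappa/2$. At the strength $\omega=5$ used in [1], the gain on the mean is $G_1\approx2.0$. The gain stays below five up to degree ten and exceeds five from degree eleven on.

The weak response at low frequency persists without linearization or Gaussianity.

**Theorem 5 (A ceiling on guidance).** *Let $\mu\propto e^{-H}$, with $H$ smooth, $\nabla^2H$ bounded and $\nabla^2H\succeq\sigma^{-2}I$. Let $\mu^c\propto e^h\mu$, with $h$ being $L$-Lipschitz. Then every guided map satisfies*
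$$\sup|T-T_\emptyset|\le G_1L\sigma^2<\Big(1+\frac\pi2\Big)L\sigma^2 .$$
*The first inequality is an equality for $\mu=\mathcal N(0,\sigma^2I)$ and $\mu^c=\mathcal N(m,\sigma^2I)$. In that case self-guidance samples $\mathcal N(G_1m,\sigma^2I)$, while CFG samples $\mathcal N(\omega m,\sigma^2I)$. As $\omega\to\infty$, $G_1\uparrow1+\pi/2$.*

Both theorems are proved in Appendix A.6.

**Guidance bands.** Suppose the correction acts only for $s\in[s_{\rm lo},s_{\rm hi}]$, with $s_{\rm hi}<1$. The proof of Theorem 4 then gives gains that increase with $j$ to the finite limit $e^{\kappa(\theta_{\rm hi}-\theta_{\rm lo})}$, where $\sinh\theta=s/(1-s)$. A band therefore removes the loss of derivatives in this model. For $\omega=5$ and the band $[0.35,0.6]$ of [1], every gain is below $1.73$.

## 5 Limitations and conclusion

**Limitations.** Our results concern the guided equation with exact endpoint predictions, which is the idealized objective of [1]. The full recipe there reads its correction from predictions trained to behave like denoisers, and we do not analyze it. Theorems 1–3 treat weak conditions and trajectories that remain in $U_R$. Their constants depend on $R$, and they do not describe the motion of basin boundaries. We make no claim about convergence of training.

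**Future work.** Beyond the fold in Theorem 3, a guided map must be discontinuous. It remains open which discontinuities training would select.

**Conclusion.** Replacing denoisers by endpoint predictions changes guidance from multiplication by $\omega$ to differentiation of order $1-1/\omega$. Fine structure in the classifier is amplified without bound, while on strongly log-concave data the displacement saturates as $\omega$ grows. This suggests that the band and the denoiser-like predictions of the full recipe are essential to its resemblance to CFG.

## A Proofs and theoretical analysis

We first estimate the posterior and straighten the null flow. We then construct the characteristics and compute their limit. In A.1–A.4, $\epsilon=\|g\|_\infty$ and $\beta=1-\kappa$, and constants may depend on $M,\mu,\omega,R$ but not on $g$.

### A.1 Posterior estimates

In a thin tube around $M$, write $x=p+r\xi$, with $w=(p,\xi)$ in the compact unit normal bundle $\mathbb S$. The symbol $\partial$ stands for $r\partial_r$ or for a coordinate derivative in $w$, taken in a fixed finite atlas. We write $u=O_*(r^a)$ if $u$ and all its iterated $\partial$-derivatives are $O(r^a)$. Superscripts $\top$ and $\perp$ denote tangent and normal parts at $p$, and $\Lambda v=v^\top+r^{-\beta}v^\perp$.

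**Lemma 6 (Posterior bounds).**

(a) $\Lambda(\bar z-p)=O_*(r)$.

(b) $|\Lambda F|\le C\epsilon r$, $\ |\partial(\Lambda F)|\le C\mathfrak m_g(r)$, *and* $|F|\le C\|g\|_{-1}$.

(c) *As $r\to0$ and $w\to(y,\eta)$, the law of $(p-z)/r$ under $\pi_x$ converges to the law (2), with uniformly integrable norm.*

*Proof.* Substituting $t=|x-z|/a$ gives
$$K(x,z)=|x-z|^{-d}\int_{|x-z|}^\infty t^{d-1}\rho_0\Big(z+t\frac{x-z}{|x-z|}\Big)dt .$$
The integral is a smooth positive function of $z$, of the direction of $x-z$, and of $|x-z|\ge0$. Also $|x-z|\asymp r+|z-p|$. Hence $\int K\,d\mu\asymp r^{-q}$, and $\pi_x$ has density at most $Cr^q(r+|z-p|)^{-d}$. Since $1+\beta<2\le q$ and $|(z-p)^\perp|\le C|z-p|^2$,
$$\langle|z-p|^{1+\beta}\rangle_x\le Cr^{1+\beta},\qquad \langle|\Lambda(z-p)|\rangle_x\le Cr .\tag{5}$$

We differentiate in two ways. For the first, choose diffeomorphisms $\Phi_p$ of $M$, smooth in $p$ near a point $p_0$, with $\Phi_p(p_0)=p$. Substitute $z=\Phi_p(z')$ and hold $z'$ fixed. With $t=|z'-p_0|\asymp|z-p|$, all $\partial$-derivatives of $z-p$, $(z-p)^\perp$ and $x-z$ are $O(t)$, $O(t^2)$ and $O(r+t)$, respectively. So every derivative of the posterior density in $z'$ is bounded by a constant times that density. With (5), this proves (a). Writing $N[g]=\langle(z-\bar z)g\rangle_x$, it also gives
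$$|\partial(\Lambda N[g_1])|\le Cr\|g_1\|_{C^1},\qquad|\partial\langle g_1\rangle_x|\le C\|g_1\|_{C^1}.$$

For the second way, hold $z$ fixed. Then $|\partial K|\le CK/r$. Because $\partial p$ is tangent, $|\partial(\Lambda(z-p))|\le C(1+r^{-\beta}|z-p|)$. Therefore
$$|\partial(\Lambda N[g_0])|\le C\|g_0\|_\infty,\qquad|\partial\langle g_0\rangle_x|\le C\|g_0\|_\infty/r .$$
By linearity, $|\partial(\Lambda N[g])|+r|\partial\langle g\rangle_x|\le C\mathfrak m_g(r)$. By (5), $|\Lambda N[g]|\le C\epsilon r$. The quotient rule gives the first two bounds in (b).

For the third, $N[g]=\int gu\,d\mu$ with $u=K(x,z)(z-\bar z)/\int K\,d\mu$. We have $|u|+|\nabla_zu|\le Cr^q(r+|z-p|)^{-d}$, whose integral is bounded.

For (c), use the graph chart $z=p-rb+O(r^2|b|^2)$ with $b\in T_pM$. Then $r^dK$ converges to (2) and is dominated by $C(1+|b|)^{-d}$. The mass outside the chart is $O(r^q)$. Uniform integrability follows from (5). ∎

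### A.2 Coordinates adapted to the null flow

Write $y=T_\emptyset(x)$, and let $\Pi$ be the orthogonal projection onto $T_yM$.

**Lemma 7 (Straightening).** *The map $x\mapsto(y,\eta,\varrho)$ is a diffeomorphism of $\mathcal B$ onto $\mathbb S\times(0,\infty)$, in which $V=-\varrho\,\partial_\varrho$. On $\varrho\le R$, read $\partial$, $O_*$ and $\Lambda$ in these coordinates, with tangent and normal parts taken at $y$. Then Lemma 6(b) holds with $\varrho$ in place of $r$, and*
$$Dy=O_*(1),\quad Dy\,\Pi=\Pi+O_*(\varrho),\quad D(\eta,\log\varrho)=O_*(\varrho^{-1}),\quad D(\eta,\log\varrho)\,\Pi=O_*(1).\tag{6}$$
*The source has density $\varrho^{q-1}e^{O_*(1)}$ in these coordinates. As $\varrho\to0$ and $(y,\eta)$ converges, the law of $(z-y)/\varrho$ under $\pi_x$ converges to that of the corresponding $B$, with uniformly integrable norm.*

*Proof.* For any vector $Y$, tubular coordinates satisfy
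$$Dr\,Y=\xi\cdot Y,\qquad Dp\,Y=(I+O_*(r))Y^\top,\qquad D\xi\,Y=r^{-1}\big(Y^\perp-(\xi\cdot Y)\xi\big)+O_*(1)Y^\top .$$
Apply these to $V=-r\xi+(\bar z-p)$. Lemma 6(a) gives $\dot r=-r+O_*(r^{1+\beta})$. In a thin tube we may therefore use $r$ as a clock, and
$$\frac{dp}{dr}=O_*(1),\qquad\frac{d\xi}{dr}=O_*(r^{-\kappa}),\qquad\frac{d(\tau+\log r)}{dr}=O_*(r^{-\kappa}).$$
These are integrable at zero. The limits defining $y,\eta,\varrho$ thus exist, and
$$y=p+O_*(r),\qquad\eta=\xi+O_*(r^\beta),\qquad\log\varrho=\log r+O_*(r^\beta).\tag{7}$$
Here derivatives in $w$ are bounded by the variational equations and Gronwall's inequality. Derivatives involving $r\partial_r$ follow by induction, since $r\partial_r=r\frac d{dr}-r\frac{dw}{dr}\cdot\nabla_w$, where $\frac d{dr}$ is the derivative along the flow.

On a small level set of $r$, the map $w\mapsto(y,\eta)$ is $C^1$-close to the identity, so it is a diffeomorphism of $\mathbb S$. The flow is complete because $\bar z$ is bounded and backward trajectories leave the tube. Every trajectory in $\mathcal B$ crosses that level exactly once. This proves the first assertion.

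Near $M$, (6), the density formula and the transfer of Lemma 6(b) follow from (7) and the tubular formulas. The rest of $\{\varrho\le R\}$ is a compact subset of $\mathcal B$, on which $K$ and the coordinates are smooth. The same bounds hold there, because $\mathfrak m_g(r)\ge\epsilon\min(r,1)$.

Finally, Lemma 6(c) gives $\bar z-p=-r\,\mathbb Eb+o(r)$ uniformly. Hence $dp/dr=\mathbb Eb+o(1)$ and $p-y=r\,\mathbb Eb+o(r)$. So $(z-y)/\varrho$ converges in law to $\mathbb Eb-b$. ∎

In particular, $DT_\emptyset|_{T_yM}=I+O(\varrho)$. The matrix $A_x$ is therefore well defined, and $\varrho^{-\kappa}A_x$ is bounded on $U_R$.

### A.3 Characteristics and stability

**Lemma 8 (Characteristics).** *There is $\epsilon_0>0$ such that the following holds if $\epsilon\le\epsilon_0$ and $\|g\|_\kappa<\infty$. For each $(z,\eta_0)\in\mathbb S$, equation (1) has a solution curve, parametrized by $\varrho\in(0,R)$, whose coordinates $(y,\eta)=\Xi_\varrho(z,\eta_0)$ tend to $(z,\eta_0)$ as $\varrho\to0$ and satisfy*
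$$|z-y|\le C\epsilon\varrho,\qquad|\eta-\eta_0|\le C\epsilon .$$
*The characteristics are exactly the final segments of these curves. If $\|g\|_\kappa\le1$, then $\Xi_\varrho-\mathrm{id}$ is $C\|g\|_\kappa$-Lipschitz in the charts of a fixed finite atlas.*

*Proof.* Work in a bundle chart of $\mathbb S$. Let $\mathsf y,\mathsf z$ be the coordinates of $y,z$, and keep $\eta$ for the fiber coordinate. Put $\delta=\mathsf z-\mathsf y$. The ambient vector $z-y$ is the tangent vector at $y$ with coordinates $\delta$, plus a smooth quadratic remainder in $\delta$.

Let $\mathsf J=I+O_*(\varrho)$ be the matrix of $DT_\emptyset|_{T_yM}$, and put $\nu=1+\dot\varrho/\varrho$. By (6), equation (1) reads
$$\begin{aligned}\dot{\mathsf y}&=\kappa\mathsf J\delta+O_*(1)[\delta,\delta]+D\mathsf y\,F,\\ (\dot\eta,\nu)&=O_*(1)\delta+O_*(\varrho^{-1})[\delta,\delta]+O_*(\varrho^{-\kappa})\Lambda F,\end{aligned}\tag{8}$$
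with coefficients that are also smooth in $\mathsf z$.

On $|\delta|\le c_0\varrho$ we have $|\nu|\le C(|\delta|+\epsilon\varrho^\beta)\le\frac12$, if $c_0$ and $\epsilon_0$ are small. With primes denoting $d/d\varrho$,
$$\varrho\,\delta'=\kappa\delta+E_1,\qquad\varrho\,\eta'=E_2,\qquad E_1=\frac{\dot{\mathsf y}}{1-\nu}-\kappa\delta,\qquad E_2=-\frac{\dot\eta}{1-\nu}.$$
Regard $E_1,E_2$ as functions of $(\delta,\mathsf z,\eta,\varrho)$ and write $\mathfrak m=\mathfrak m_g(\varrho)$. Equation (8) and Lemma 6(b) give, up to constants,
$$\begin{aligned}|E_1|&\lesssim\varrho^\beta|\delta|+\epsilon\varrho,&|\nabla_\delta E_1|&\lesssim\varrho^\beta+\mathfrak m,&|\nabla_{\mathsf z,\eta}E_1|&\lesssim\varrho|\delta|+\mathfrak m,\\|E_2|&\lesssim|\delta|+\epsilon\varrho^\beta,&|\nabla_\delta E_2|&\lesssim1+\varrho^{-\kappa}\mathfrak m,&|\nabla_{\mathsf z,\eta}E_2|&\lesssim|\delta|+\varrho^{-\kappa}\mathfrak m .\end{aligned}\tag{9}$$

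*Existence.* Set $e=\varrho^{-\kappa}\delta$, so that
$$e'=\varrho^{-1-\kappa}E_1,\qquad\eta'=\varrho^{-1}E_2 .\tag{10}$$
By (9), the right side is bounded by an integrable function of $\varrho$. It is Lipschitz in $(e,\eta)$ with constant
$$\mathsf L(\varrho)=C\big(\varrho^{-\kappa}+\varrho^{\kappa-1}+\varrho^{-1-\kappa}\mathfrak m\big),\qquad\int_0^R\mathsf L\le C(1+\|g\|_\kappa).$$
Extend it by retracting $e$ onto $|e|\le c_0\varrho^\beta$ and $\eta$ onto a ball in the chart. Picard iteration gives a unique solution with $e(0)=0$ and $\eta(0)=\eta_0$.

Since $|e'|\le C\varrho^{-\kappa}(|e|+\epsilon)$, Gronwall's inequality gives $|e|\le C\epsilon\varrho^\beta$. Hence $|\delta|\le C\epsilon\varrho$ and $|\eta-\eta_0|\le C\epsilon$. The retractions are inactive for small $\epsilon_0$, and the final segments of the curve are characteristics.

*Completeness of the list.* Along any characteristic, $|\delta|=O(\varrho)$. By (8), $\nu$ and $\dot\eta$ are $O(\varrho^\beta)$, so $\eta$ converges and (10) holds near the end. There $e\to0$ and $|E_1|\le C\epsilon\varrho+O(\varrho^{1+\beta})$, where only the second constant depends on the characteristic. Integration gives $|\delta|\le c_0\varrho$ for small $\varrho$. The characteristic thus agrees with one of our curves near its end. It agrees with that curve throughout, by uniqueness for the smooth equation (1).

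*Lipschitz dependence.* Take two terminal data at distance $\Delta_0$. Let $\Delta(\varrho)$ be the distance between the corresponding values of $(e,\eta-\eta_0)$. Using (9) and $|\delta|\le C\epsilon\varrho$,
$$\Delta'\le C\mathsf L\,\Delta+C\big(\epsilon+\varrho^{-1-\kappa}\mathfrak m\big)\Delta_0,\qquad\Delta(0)=0 .$$
For $\|g\|_\kappa\le1$, Gronwall's inequality gives $\Delta\le C\|g\|_\kappa\Delta_0$. Since $\Xi_\varrho-\mathrm{id}=(-\varrho^\kappa e,\ \eta-\eta_0)$, the claim follows. ∎

**Proof of Theorem 1.** For small $\|g\|_\kappa$, two points with the same image under $\Xi_\varrho$ are close enough to lie in one chart. The Lipschitz bound then forces them to coincide. By invariance of domain, the image of each component of $\mathbb S$ is open and closed in that component. So $\Xi_\varrho$ is a bi-Lipschitz homeomorphism of $\mathbb S$.

Every point of $U_R$ therefore starts exactly one characteristic. Its label, the base point of $\Xi_\varrho^{-1}(y,\eta)$, defines the unique guided map. This map is locally Lipschitz.

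Let $\mathsf p(\cdot,\varrho)$ be the source density on level $\varrho$, and let $\mathbb S_E$ be the part of $\mathbb S$ above $E$. Then
$$\mu_0(U_R\cap T^{-1}E)=\int_0^R\int_{\mathbb S_E}\mathsf p(\Xi_\varrho w,\varrho)\,\operatorname{Jac}\Xi_\varrho(w)\,dw\,d\varrho .$$
By Lemmas 7 and 8, the integrand is $\mathsf p(w,\varrho)\big(1+O(\|g\|_\kappa)\big)$. The integral of $\mathsf p(w,\varrho)$ is $\mu_0(U_R\cap T_\emptyset^{-1}E)$. ∎

### A.4 The displacement formula

**Proof of Theorem 2.** By Lemma 8, the coordinates $(y,\eta)$ along the $n$th characteristic converge uniformly to those of $x$. Choose a chart of $M$ whose differential at $T_\emptyset(x)$ is the identity of the tangent space. Along the characteristic, $|\nu|+|\delta|\le C\epsilon_n\varrho^\beta$. So (8) and (10) give
$$e'=\Big(\kappa\frac{\mathsf J-I}{\varrho}+O(\epsilon_n\varrho^{-\kappa})\Big)e+\varrho^{-1-\kappa}\frac{D\mathsf y\,F}{1-\nu}.$$

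The matrix in parentheses converges in $L^1$ to $\kappa(\mathsf J-I)/\varrho$, evaluated along the null trajectory through $x$. Its fundamental solution $Z_n$, with $Z_n(0)=I$, therefore converges uniformly to a limit $Z$. We have $\varrho(\varrho^\kappa Z)'=\kappa\mathsf J\varrho^\kappa Z$, so $\varrho^\kappa Z=A$.

Put $\varrho_n=\varrho(x_n)$. Variation of constants, with the substitution $\varrho=\ell_ns$, gives
$$\frac{\delta(\varrho_n)}{\epsilon_n\ell_n^{1-\kappa}}=\varrho_n^\kappa Z_n(\varrho_n)\int_0^{\varrho_n/\ell_n}s^{-1-\kappa}\,\Big[\frac{Z_n^{-1}D\mathsf y}{1-\nu}\,\frac{F}{\epsilon_n\ell_n}\Big]_{\varrho=\ell_ns}ds .$$
By Lemma 6(b), the integrand is at most $Cs^{-1-\kappa}\min(s,1)$, which is integrable because $0<\kappa<1$.

Fix $s$. At level $\varrho=\ell_ns$ we have $|z_n-y|=O(\epsilon_n\ell_ns)$. By Lemma 7, the posterior law of $(z-z_n)/\ell_n$ converges to that of $sB_x$, with uniformly integrable norm. Since $\mathbb EB_x=0$ and $\langle g_n\rangle\to0$,
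$$\frac F{\epsilon_n\ell_n}\longrightarrow s\,\mathbb E[B_x\,g_*(sB_x)] .$$
This limit is a tangent vector. By (6), $D\mathsf y$ is bounded and tends to the identity on such vectors. Also $Z_n(\ell_ns)\to I$ and $\nu\to0$. Dominated convergence proves (3).

Under CFG, (6) and Lemma 6(b) give $|1+\dot\varrho/\varrho|\le\frac12$ for large $n$, and $|\dot y|\le C\epsilon_n\min(\varrho,\ell_n)$. The total change in $y$ is at most
$$C\epsilon_n\int_0^R\min(\varrho,\ell_n)\frac{d\varrho}\varrho=O\big(\epsilon_n\ell_n\log(1/\ell_n)\big).\qquad∎$$

### A.5 The output law and folding

**Proof of Theorem 3.** Take $\epsilon_n=n^{-\kappa}$ and $\ell_n=1/n$. We have $\mathfrak m_{g_n}(r)\le C|\alpha|n^{-\kappa}\min(1,nr)$, so $\|g_n\|_\kappa\le C|\alpha|$. Theorem 1 thus provides $T_n$ for small $|\alpha|$.

Let $f_1$ be a periodic primitive of $f$. On the support of $\chi$,
$$f(n\phi)=n^{-1}|\nabla\phi|^{-2}\,\nabla\phi\cdot\nabla[f_1(n\phi)].$$
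Integration by parts gives $\|g_n\|_{-1}=O(n^{-1-\kappa})$. Hence Theorem 2 applies for every fixed $\alpha$.

*The phase equation.* Let $x_n\to x\in U_R$ start characteristics with labels $z_n$. Put $y=T_\emptyset(x)$ and $\zeta=\nabla\phi(y)$. Along a subsequence on which $n\phi(z_n)\to\vartheta$, we have $g_*(v)=\alpha\chi(y)f(\vartheta+\zeta\cdot v)$. By (3), $n\big(\phi(z_n)-\phi(T_\emptyset x_n)\big)\to\alpha W_x(\vartheta)$, where
$$W_x(\vartheta)=\chi(y)\int_0^\infty s^{-\kappa}\,\mathbb E\big[(\zeta\cdot A_xB_x)\,f(\vartheta+s\,\zeta\cdot B_x)\big]ds .$$
Every subsequence has a further subsequence of this kind. So along the whole sequence,
$$n\big(\phi(z_n)-\phi(T_\emptyset x_n)\big)-\alpha W_x\big(n\phi(z_n)\big)\longrightarrow0 .\tag{11}$$

For $t\ne0$, $\int_0^\infty s^{-\kappa}e^{ist}ds=\Gamma(1-\kappa)(-it)^{\kappa-1}$, and the truncated integrals are $O(|t|^{\kappa-1})$. The density of $B_x$ is at most $C(1+|v|)^{-d}$. Therefore $\mathbb E\big[|B_x|\,|\zeta\cdot B_x|^{\kappa-1}\big]\le C|\zeta|^{\kappa-1}$ for $\zeta\ne0$. We may thus integrate the Fourier series of $f$ term by term. This gives $-W_x'=\mathcal D_xf$, uniformly bounded for $x\in U_R$. Put
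$$\Psi_x(\vartheta)=\vartheta-\alpha W_x(\vartheta),\qquad\text{so that}\qquad\Psi_x'=1+\alpha\mathcal D_xf .$$

*Parts 1 and 2.* For small $|\alpha|$, each $\Psi_x$ is a diffeomorphism of $\mathbb T$. By (11), for each $x$,
$$n\phi(T_nx)-\Psi_x^{-1}\big(n\phi(T_\emptyset x)\big)\to0\quad\text{in }\mathbb T,$$
and $T_nx\to T_\emptyset x$ by Lemma 8.

The map $T_\emptyset$ is a submersion, so $\phi\circ T_\emptyset$ has nonzero gradient almost everywhere. It therefore pushes absolutely continuous measures to absolutely continuous measures. By the Riemann–Lebesgue lemma and Fejér approximation,
$$\int_{U_R}Q\big(x,n\phi(T_\emptyset x)\big)\,\mu_0(dx)\to\int_{U_R}\int_{\mathbb T}Q(x,t)\frac{dt}{2\pi}\,\mu_0(dx)$$
for every bounded measurable $Q$ that is continuous in $t$. Take $Q(x,t)=\psi(T_\emptyset x,\Psi_x^{-1}(t))$ and substitute $t=\Psi_x(\vartheta)$. This proves (4).

Under CFG the phase moves by $O(n^{-\kappa}\log n)$, by Theorem 2. The same argument with $\Psi_x=\mathrm{id}$ proves part 2.

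*Part 3.* Lift $\Psi_x$ to $\mathbb R$, and choose $\vartheta_1<\vartheta_2$ with $\Psi_x(\vartheta_1)>\Psi_x(\vartheta_2)$. Suppose continuous guided maps $T_n$ exist along a subsequence.

Since $\chi(y)\ne0$, the function $\phi\circ T_\emptyset$ has nonzero gradient at $x$. For any fixed $t_*$, there are thus continuous paths $x_n(t)$, $|t|\le t_*$, converging uniformly to $x$, with $n\phi(T_\emptyset x_n(t))=t$ modulo $2\pi$. The real functions
$$\vartheta_n(t)=t+n\big(\phi(T_nx_n(t))-\phi(T_\emptyset x_n(t))\big)$$
are continuous, where the difference of phases is taken near zero. Equation (11) holds for arbitrary sequences $x_n\to x$, so $\Psi_x(\vartheta_n(t))-t\to0$ uniformly in $t$.

For large $t_*$ and $n$, the function $\vartheta_n$ starts below $\vartheta_1$ and ends above $\vartheta_2$. Its first hitting times of these values satisfy $t_1<t_2$. But $t_1\to\Psi_x(\vartheta_1)$ and $t_2\to\Psi_x(\vartheta_2)$, a contradiction.

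Finally, along a null trajectory ending where $\chi\ne0$,
$$\varrho^{-\kappa}\operatorname{Re}a_x(\zeta)\to\Gamma(1-\kappa)\cos(\pi\kappa/2)\,\mathbb E|\zeta\cdot B|^\kappa>0 .$$
So $\mathcal D_xf\not\equiv0$ for some $x\in U_R$. It has mean zero and hence takes both signs. Thus $1+\alpha\mathcal D_xf$ is negative somewhere for large $|\alpha|$. ∎

### A.6 Gaussian and log-concave data

Put $D_s=\big((1-s)^2+s^2\sigma^2\big)^{1/2}$ and define $\theta$ by $\sinh\theta=\sigma s/(1-s)$. Then $d\theta/ds=\sigma/((1-s)D_s)$. Along a characteristic, let $y=T_\emptyset(u,s)$ and $F=m_s^c-m_s$. The null flow conserves $y$, so
$$\frac{dy}{d\theta}=\frac{D_s}\sigma\,\nabla_uT_\emptyset\,\big(F+\kappa(z-y)\big),\qquad|z-y|=O(e^{-\theta}).\tag{12}$$
For $\mu=\mathcal N(0,\sigma^2I)$ we have $T_\emptyset(u,s)=\sigma u/D_s$, and the matrix in (12) is the identity. In that case (12) is equivalent, for bounded paths and $|F|\le C\operatorname{sech}^2\theta$, to
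$$z-y(\theta)=\int_\theta^\infty e^{\kappa(t-\theta)}F(y(t),t)\,dt .\tag{13}$$
We substitute $\lambda=\tanh\theta$, for which
$$e^{\kappa\theta}\operatorname{sech}^2\theta\,d\theta=\Big(\frac{1+\lambda}{1-\lambda}\Big)^{\kappa/2}d\lambda .$$

**Proof of Theorem 4.** Here $\sigma=1$, and the null posterior is $\mathcal N(\lambda y,(1-\lambda^2)I)$. Write $P_\lambda$ for its expectation operator, which multiplies Hermite degree $j$ by $\lambda^j$. Gaussian integration by parts gives
$$F=\epsilon\operatorname{sech}^2\theta\;\frac{P_\lambda(e^{\epsilon h}\nabla h)}{P_\lambda(e^{\epsilon h})}(y).$$
The ratio is bounded and Lipschitz in $y$, and it equals $P_\lambda\nabla h+O(\epsilon)$. All three statements are uniform in $(y,\lambda)$, because $\nabla h$ and $\nabla^2h$ are bounded.

Since $\int_0^\infty e^t\operatorname{sech}^2t\,dt<\infty$, equation (13) is a contraction on bounded paths for small $|\epsilon|$. Its solution satisfies $|z-y(\theta)|\le C|\epsilon|e^{-2\theta}$. Moreover $z\mapsto y(\theta)$ is the identity plus an $O(\epsilon)$-Lipschitz map, so it is bijective. This gives existence and uniqueness of the guided map.

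At $\theta=0$ we have $y=u_0$, and (13) yields
$$T(u_0)=u_0+\epsilon\int_0^1\Big(\frac{1+\lambda}{1-\lambda}\Big)^{\kappa/2}P_\lambda\nabla h(u_0)\,d\lambda+O(\epsilon^2).$$
Expand $\psi$ and use
$$\int\nabla\psi\cdot P_\lambda\nabla h\,d\mu=\sum_{j\ge1}j\lambda^{j-1}\langle\psi_j,h_j\rangle_{L^2(\mu)}.$$
This gives the stated $G_j$. For CFG, $dy/d\theta=\omega F$, and the weight in the integral is the constant $\omega$.

With $\lambda=e^{-t}$,
$$G_j=j\int_0^\infty\coth(t/2)^{\kappa/2}e^{-jt}dt .$$
We have $2/t\le\coth(t/2)\le(2/t)(1+t^2/12)$ and $(1+t^2/12)^{\kappa/2}\le1+\kappa t^2/24$. Hence $G_j/[\Gamma(1-\kappa/2)(2j)^{\kappa/2}]$ lies between $1$ and
$$1+\frac{\kappa(1-\kappa/2)(2-\kappa/2)}{24j^2}\le1+\frac1{24j^2}.\qquad∎$$

With a band, $e^{\kappa\theta}$ is replaced by $\exp\big(\kappa\,|[0,\theta]\cap[\theta_{\rm lo},\theta_{\rm hi}]|\big)$. Each $G_j$ is the average of this nondecreasing weight under $j\lambda^{j-1}d\lambda$, which gives the statement in Section 4.

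**Proof of Theorem 5.** We use two standard facts [13]. If $\pi$ has a potential with Hessian at least $v^{-1}I$, then $\operatorname{Cov}_\pi\preceq vI$ by the Brascamp–Lieb inequality. By the logarithmic Sobolev and Talagrand inequalities,
$$W_2(\pi',\pi)\le v\,\big\|\nabla\log(d\pi'/d\pi)\big\|_{L^2(\pi')}.$$

The null posterior satisfies this hypothesis with $v=\sigma^2(1-s)^2/D_s^2=\sigma^2\operatorname{sech}^2\theta$. The conditional posterior is its tilt by $e^h$. Hence $|F|\le L\sigma^2\operatorname{sech}^2\theta$.

The null velocity $(m_s-u)/(1-s)$ has the symmetric Jacobian
$$\frac1{1-s}\Big(\frac{s}{(1-s)^2}\operatorname{Cov}(z\mid u)-I\Big)\preceq\frac{s\sigma^2-(1-s)}{D_s^2}\,I=\Big(\frac{d}{ds}\log D_s\Big)I .$$
The upper bound on $\nabla^2H$ bounds this Jacobian from below, by the Cramér–Rao inequality, so $T_\emptyset$ is $C^1$. Integrating from $s$ to $1$, as in [12], gives $\|\nabla_uT_\emptyset\|\le\sigma/D_s$.

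By (12), therefore,
$$\Big|\frac d{d\theta}(z-y)\Big|\le\kappa|z-y|+L\sigma^2\operatorname{sech}^2\theta .$$
Apply Gronwall's inequality backward from infinity, where $e^{\kappa\theta}|z-y|\to0$. This gives
$$|T-T_\emptyset|\le L\sigma^2\int_0^\infty e^{\kappa\theta}\operatorname{sech}^2\theta\,d\theta=G_1L\sigma^2 .$$
The integral increases strictly with $\kappa$. At $\kappa=1$ it equals $\int_0^\infty(\operatorname{sech}\theta+\operatorname{sech}\theta\tanh\theta)\,d\theta=\pi/2+1$.

For the two Gaussians, $L=|m|/\sigma^2$ and $F=m\operatorname{sech}^2\theta$. Equation (13) gives $T=T_\emptyset+G_1m$, while CFG gives $T_\emptyset+\omega m$. ∎
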